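# When is Network Lasso Accurate: The Case of Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

The network Lasso (nLasso) learns a clustered graph signal with values in $\mathbb R^p$ from a few labels. It is known to be accurate if, for every coordinate, the sampled nodes can absorb a flow of $L>\sqrt p$ times the weight of the cluster boundaries. We ask how much flow is needed when labels have missing entries, so that every coordinate has its own sampling set. We show that the exact threshold is a Lipschitz constant $\Lambda_p$ which is smaller than $2$ in every dimension. Above this threshold nLasso is accurate on every graph, and below it nLasso can fail on noiseless labels for every tuning parameter. We prove that $\Lambda_2=\sqrt2$ and $\Lambda_p=2-(4\pi^2+o(1))/\ln^2p$.

## 1 Introduction

Many datasets come with a graph that links similar data points, and with vector-valued labels that change little within well-connected groups of nodes. The nLasso [1] infers all labels from a few observed ones by penalizing the Euclidean total variation. Often the observed labels are themselves incomplete. A weather station, for example, may record only some of the $p$ quantities of interest.

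Jung, Tran and Mara [2] proved that the scalar nLasso is accurate if $L>1$ times the boundary weight can be routed to the sampled nodes. Tran, Basirian and Jung [3] treated vector-valued labels with an entrywise $\ell_1$ loss and a separate flow for each coordinate, under the condition $L>\sqrt p$. They assume complete labels. However, their loss and their flows both decompose over coordinates, so their argument carries over when each coordinate is observed at different nodes. Is $\sqrt p$ then the true price of combining $p$ unrelated flows?

We show that this is so for $p\le2$, but that $L=2$ suffices for all $p$ and no smaller constant does. We also characterize the threshold in each dimension and find its second-order term. For total variation measured in the $\ell_q$ norm, the constant $2$ becomes $q$.

We know of no earlier flow guarantee for missing entries that improves on $\sqrt p$. Jung and Tran [4] let each sampled node reveal one linear functional, and assume a compatibility condition with the same factor $\sqrt p$. SarcheshmehPour et al. [5] avoid dimension factors by multiplying scalar flows with vectors, which sends all coordinates to the same destination. Heckel and Bölcskei [6] study jointly sparse vectors measured by different matrices, mainly for random signals. In that generality the worst-case loss $\sqrt p$ cannot be avoided (see Section 3).

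Our starting point is the Mazur map [7]. The same device of taking powers underlies Cheeger's inequality [8] and the extrapolation of Poincaré inequalities [9, 10]. The sharp analysis adapts the test functions and the Riccati method known from Hardy's inequality [11]. The two terms we obtain for $\Lambda_p^2$ agree with those of the best constant in the $p$-term Hardy inequality [12], although we do not use that result.

## 2 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected graph with edge weights $W_{ij}>0$. For a scalar or vector-valued graph signal $z$ and an edge set $\mathcal S\subseteq\mathcal E$, write
$$\|z\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}W_{ij}\|z[i]-z[j]\|_2 .$$
Thus $\|z\|_{\mathcal E}$ is the total variation (TV).

Fix a partition $\mathcal F$ of $\mathcal V$ into clusters. Let $\partial\mathcal F$ be the set of edges between different clusters, and let $\overline{\partial\mathcal F}:=\mathcal E\setminus\partial\mathcal F$. The boundary weight at node $i$ is
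$$b_i:=\sum_{j:\{i,j\}\in\partial\mathcal F}W_{ij}.$$
A signal $x:\mathcal V\to\mathbb R^p$ is *clustered* if it is constant on each cluster.

A *sampling pattern* $\mathcal M=(\mathcal M_1,\dots,\mathcal M_p)$ consists of nonempty node sets. We observe
$$y_k[i]=x_k[i]+\varepsilon_k[i]\qquad\text{for } i\in\mathcal M_k,\ k=1,\dots,p,$$
with arbitrary errors $\varepsilon_k[i]$. Put $\|z\|_{\mathcal M}:=\sum_k\sum_{i\in\mathcal M_k}|z_k[i]|$. The nLasso with tuning parameter $\lambda>0$ is
$$\hat x\in\operatorname*{arg\,min}_{\tilde x:\mathcal V\to\mathbb R^p}\ \|\tilde x-y\|_{\mathcal M}+\lambda\|\tilde x\|_{\mathcal E}.\tag{1}$$
It does not use $\mathcal F$. For $\mathcal M_1=\dots=\mathcal M_p$ it is the estimator of [3]. Throughout, $e_k$ denotes the $k$-th standard basis vector.

## 3 When is Network Lasso Accurate with Missing Entries?

We begin with the entrywise form of the network compatibility condition (NCC).

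**Definition 1.** A sampling pattern satisfies the NCC with constants $K,\rho>0$ if
$$K\|z\|_{\mathcal M}+\|z\|_{\overline{\partial\mathcal F}}\ge\rho\,\|z\|_{\partial\mathcal F}\qquad\text{for all } z:\mathcal V\to\mathbb R^p .$$

The next lemma follows by the argument of [3, Theorem 2], which we include for completeness.

**Lemma 2.** *Let $x$ be clustered, let the NCC hold with $\rho>1$, and put $\lambda=1/K$. Every solution of (1) satisfies*
$$\|\hat x-x\|_{\mathcal E}\le K\Big(1+\frac4{\rho-1}\Big)\|\varepsilon\|_{\mathcal M}.$$
*If $\varepsilon=0$, then $\hat x=x$.*

*Proof.* Put $z=\hat x-x$ and $\eta=K\|\varepsilon\|_{\mathcal M}$. Comparing the objective at $\hat x$ and at $x$ gives
$$K\|z-\varepsilon\|_{\mathcal M}+\|z\|_{\overline{\partial\mathcal F}}\le\eta+\|z\|_{\partial\mathcal F}.\tag{2}$$
By the triangle inequality and the NCC, $(\rho-1)\|z\|_{\partial\mathcal F}\le2\eta$. Inequality (2) also gives $\|z\|_{\mathcal E}\le\eta+2\|z\|_{\partial\mathcal F}$, and the bound follows. If $\varepsilon=0$, then $z$ is constant and (2) gives $\|z\|_{\mathcal M}=0$, so $z=0$. ∎

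We want to verify the NCC by looking at one coordinate at a time.

**Definition 3.** A load $\beta\in\mathbb R^{\mathcal V}$ *can be routed* to $\mathcal M_k$ with constant $K$ if
$$\beta_i=d[i]+\sum_{j:\{i,j\}\in\overline{\partial\mathcal F}}h(i,j)\qquad\text{for all } i,$$
for some flow $h(i,j)=-h(j,i)$ with $|h(i,j)|\le W_{ij}$, and demands with $|d[i]|\le K$ on $\mathcal M_k$ and $d[i]=0$ elsewhere. The pattern $\mathcal M$ *resolves* $\mathcal F$ with constants $K,L$ if the load $(Lb_i)_i$ can be routed to each $\mathcal M_k$.

This can be checked by $p$ maximum flow computations.

**Lemma 4.** *The load $(Lb_i)_i$ can be routed to $\mathcal M_k$ if and only if*
$$L\sum_ib_i|f[i]|\le K\sum_{i\in\mathcal M_k}|f[i]|+\|f\|_{\overline{\partial\mathcal F}}\qquad\text{for all } f:\mathcal V\to\mathbb R.\tag{3}$$
*In that case every load with $|\beta_i|\le Lb_i$ can be routed to $\mathcal M_k$.*

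*Proof.* The routable loads form a compact convex set. Since
$$\sum_i\beta_if[i]=\sum_id[i]f[i]+\sum_{\{i,j\}\in\overline{\partial\mathcal F}}h(i,j)(f[i]-f[j]),$$
its support function is the right side of (3). If the set contains $(Lb_i)_i$, testing with $|f|$ gives (3), because taking absolute values does not increase TV. Conversely, (3) shows that no hyperplane separates a load with $|\beta_i|\le Lb_i$ from the set. ∎

For complete labels, Definition 3 is equivalent to the hypothesis of [3, Lemma 4]. That hypothesis prescribes the flow $\operatorname{sign}(f[i]-f[j])LW_{ij}$ on boundary edges, for each scalar signal $f$. Lemma 4 supplies all these flows. For the converse, take $f=-\mathcal I_{\mathcal C}$, where $\mathcal I_{\mathcal C}$ is the indicator of a cluster, keep the flow inside $\mathcal C$, and combine the clusters.

The value $L=1$ is necessary on every graph. Suppose that every clustered signal solves (1) for its own noiseless labels. Perturb $x=-\mathcal I_{\mathcal C}e_k$ by a small positive multiple of $|f|\mathcal I_{\mathcal C}e_k$. The objective cannot decrease, and summing over $\mathcal C$ gives (3) with $K=1/\lambda$ and $L=1$.

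The sufficient value of $L$ depends on how smoothly the length of a vector can be divided among its nonzero coordinates.

**Definition 5.** A *splitting* is a map $\Phi:\mathbb R^p\to\mathbb R^p$ such that
$$\Phi_k(u)=0\ \text{ whenever } u_k=0,\qquad\text{and}\qquad\sum_k\Phi_k(u)\ge\|u\|_2 .$$
It is *$\Lambda$-Lipschitz* if $\|\Phi(u)-\Phi(v)\|_1\le\Lambda\|u-v\|_2$ for all $u,v$. Let $\Lambda_p$ be the infimum of the $\Lambda$ for which a $\Lambda$-Lipschitz splitting exists.

The splitting $\Phi_k(u)=|u_k|$ is $\sqrt p$-Lipschitz, and corresponds to the proof in [3]. Our first main result says that the best splitting gives the exact threshold.

**Theorem 6.**

*(a) If $\mathcal M$ resolves $\mathcal F$ with constants $K,L$, then the NCC holds with constants $K$ and $\rho=L/\Lambda_p$. In particular, let $L>\Lambda_p$ and $\lambda=1/K$. Then for every clustered $x$, every solution of (1) satisfies*
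$$\|\hat x-x\|_{\mathcal E}\le K\Big(1+\frac{4\Lambda_p}{L-\Lambda_p}\Big)\|\varepsilon\|_{\mathcal M},\tag{4}$$
*and $\hat x=x$ if $\varepsilon=0$.*

*(b) Let $0<L<\Lambda_p$. There are a graph, a partition, a pattern resolving it with constant $L$ and some $K$, and a clustered signal $x$, such that with $\varepsilon=0$ the signal $x$ does not solve (1) for any $\lambda>0$.*

*Proof.* (a) Let $\Phi$ be a $\Lambda$-Lipschitz splitting. Since $\Phi_k(u-u_ke_k)=0$, we have $|\Phi_k(u)|\le\Lambda|u_k|$. Given $z$, apply (3) to $f[i]=\Phi_k(z[i])$ and sum over $k$:
$$L\sum_ib_i\|z[i]\|_2\le L\sum_ib_i\|\Phi(z[i])\|_1\le K\Lambda\|z\|_{\mathcal M}+\sum_{\{i,j\}\in\overline{\partial\mathcal F}}W_{ij}\|\Phi(z[i])-\Phi(z[j])\|_1 .$$
Using the Lipschitz bound and letting $\Lambda\downarrow\Lambda_p$, we obtain
$$L\sum_ib_i\|z[i]\|_2\le\Lambda_p\big(K\|z\|_{\mathcal M}+\|z\|_{\overline{\partial\mathcal F}}\big).\tag{5}$$
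The triangle inequality gives $\|z\|_{\partial\mathcal F}\le\sum_ib_i\|z[i]\|_2$. This proves the NCC, and Lemma 2 gives the rest.

(b) We first find a finite set $P\subset\mathbb R^p$ containing $0$ on which the conditions of Definition 5 cannot be met with $\Lambda=L$. For any such finite set, these conditions imply $\Phi(0)=0$ and $\|\Phi(u)\|_1\le L\|u\|_2$ on $P$. They define a closed subset of the compact space
$$\prod_{u\in\mathbb R^p}\{w\in\mathbb R^p:\|w\|_1\le L\|u\|_2\}.$$
If all these subsets were nonempty, the finite intersection property would give an $L$-Lipschitz splitting on $\mathbb R^p$. Since $L<\Lambda_p$, the required $P$ exists.

Let $U$ be the linear space of maps $\Phi:P\to\mathbb R^p$ with $\Phi_k(u)=0$ whenever $u_k=0$. For pairs and points of $P$, put
$$c_{uv}(\Phi)=\|\Phi(u)-\Phi(v)\|_1-L\|u-v\|_2,\qquad c_u(\Phi)=\|u\|_2-\sum_k\Phi_k(u).$$
The vectors that dominate $c(\Phi)$ entrywise for some $\Phi\in U$ form a convex polyhedron, and this polyhedron does not contain $0$. Strict separation gives $W_{uv}\ge0$ and $b_u\ge0$ with
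$$\sum_{\{u,v\}}W_{uv}c_{uv}(\Phi)+L\sum_ub_uc_u(\Phi)>0\qquad\text{for all }\Phi\in U.$$
Taking $\Phi=0$ gives
$$\sum_{\{u,v\}}W_{uv}\|u-v\|_2<\sum_ub_u\|u\|_2.\tag{6}$$
If $f:P\to\mathbb R$ vanishes on $\{u:u_k=0\}$, taking $\Phi=t|f|e_k$ with $t\to\infty$ gives
$$L\sum_ub_u|f[u]|\le\sum_{\{u,v\}}W_{uv}|f[u]-f[v]|.\tag{7}$$
The positive weights $W_{uv}$ define a graph on $P$. Inequality (6) holds on at least one of its connected components, and (7) holds on each. We replace $P$ by a component on which both hold.

Make $P$ one cluster. For each $u$ with $b_u>0$, attach a new node $u'$ to $u$ by an edge of weight $b_u$, and make $u'$ a cluster of its own. Let $\mathcal M_k$ consist of all new nodes and all $u\in P$ with $u_k=0$. Put $K=\max_u(Lb_u+\sum_vW_{uv})$.

To check (3), write a scalar signal as $f=f^0+f^1$, where $f^0$ vanishes on $\mathcal M_k$ and $f^1$ vanishes off $\mathcal M_k$. By (7) and the triangle inequality,
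$$L\sum_ib_i|f[i]|\le L\sum_{i\in\mathcal M_k}b_i|f[i]|+\|f^1\|_{\overline{\partial\mathcal F}}+\|f\|_{\overline{\partial\mathcal F}}\le K\sum_{i\in\mathcal M_k}|f[i]|+\|f\|_{\overline{\partial\mathcal F}}.$$
So the pattern resolves the partition with constants $K,L$.

Finally, let $x[u]=0$ and $x[u']=u$, and let $\tilde x[u]=\tilde x[u']=u$. The signal $x$ is clustered, and the two signals agree on every observed entry. By (6), $\|\tilde x\|_{\mathcal E}<\|x\|_{\mathcal E}$. Hence $x$ does not solve (1). ∎

A path on four nodes illustrates part (b) for $p=2$. Give its edges the weights $1,L,1$ and its nodes the values $e_1,0,0,e_2$. Hide only the first entry of the second node and the second entry of the third node. This pattern resolves the three clusters with constants $2L,L$. The true signal has TV $2$, while the signal $e_1,e_1,e_2,e_2$ fits the same data and has TV $\sqrt2L$. So nLasso fails for $L<\sqrt2$. When $L>1$, the two coordinates can be recovered separately, so the failure is caused by coupling them.

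Only the number $r$ of distinct sets among $\mathcal M_1,\dots,\mathcal M_p$ matters in part (a). Group the coordinates by their sampling set, and replace each block of $z[i]$ by its Euclidean norm. This preserves the left side of (5) and does not increase either seminorm on the right. Hence (4) holds with $\Lambda_r$ in place of $\Lambda_p$. For the complete labels of [3], the threshold is $\Lambda_1=1$.

Part (a) uses the fact that we observe entries rather than general linear measurements. To see the difference, let the kernel of the $k$-th measurement matrix be spanned by $e_k+Le_{p+1}\in\mathbb R^{p+1}$, and take the joint support $\{1,\dots,p\}$. Each kernel vector has $L$ times as much $\ell_1$ mass off the support as on it. When the $p$ vectors are stacked as columns, the ratio for sums of Euclidean row norms falls to $L/\sqrt p$.

## 4 How Much Flow is Needed?

Our second main result evaluates the threshold.

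**Theorem 7.** *The sequence $\Lambda_p$ is nondecreasing, with $\Lambda_1=1$, $\Lambda_2=\sqrt2$ and $\Lambda_p<2$ for every $p$. As $p\to\infty$,*
$$\Lambda_p=2-\frac{4\pi^2+o(1)}{\ln^2p}.$$

*Proof.* A splitting of $\mathbb R^{p+1}$ restricts to one of $\mathbb R^p$, which gives monotonicity. Every splitting has $\Phi(0)=0$ and maps $e_k$ to a multiple of $e_k$ of length at least $1$. Hence $\Lambda_1\ge1$. Also $\|\Phi(e_1)-\Phi(e_2)\|_1\ge2$, so $\Lambda_2\ge\sqrt2$. Both are equalities because $\Lambda_p\le\sqrt p$.

It remains to prove the expansion. Together with monotonicity, it implies $\Lambda_p<2$ for every $p$.

**Step 1: a Hardy-type inequality.** Let $\varphi:[0,\infty)\to\mathbb R$ be bounded and Lipschitz with $\varphi(0)=0$. Let $T_1,\dots,T_p$ be independent exponential variables of mean $1$. We claim that
$$\mathbb E\big\|(\varphi(T_k))_k\big\|_2\le\Lambda_p\,\mathbb E\big\|(\varphi'(T_k))_k\big\|_2.\tag{8}$$

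Take a $\Lambda$-Lipschitz splitting and put $\Psi(t)=\Phi(\varphi(t_1),\dots,\varphi(t_p))$. This map is Lipschitz, so its Jacobian $J(t)$ exists almost everywhere. For almost every $t$ and every $\sigma\in\{\pm1\}^p$,
$$\sigma^TJ(t)\sigma\le\|J(t)\sigma\|_1\le\Lambda\|(\sigma_k\varphi'(t_k))_k\|_2=\Lambda\|(\varphi'(t_k))_k\|_2 .$$
The average of the left side over $\sigma$ is $\operatorname{tr}J(t)$. Since $\Psi_k=0$ when $t_k=0$, integration by parts gives $\mathbb E\,\partial_k\Psi_k(T)=\mathbb E\,\Psi_k(T)$. Therefore
$$\mathbb E\|(\varphi(T_k))_k\|_2\le\mathbb E\sum_k\Psi_k(T)=\mathbb E\operatorname{tr}J(T)\le\Lambda\,\mathbb E\|(\varphi'(T_k))_k\|_2 .$$
This proves (8).

**Step 2: the lower bound.** Take $\varphi(t)=e^{t/2}\sin(\pi t/R)$ on $[0,R]$ and $\varphi(t)=0$ for $t>R$. Then
$$\mathbb E\varphi(T_1)^2=\frac R2,\qquad\mathbb E\varphi'(T_1)^2=\frac R2\Big(\frac14+\frac{\pi^2}{R^2}\Big),\qquad\mathbb E\varphi(T_1)^4\le e^R .$$
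The sum $S=\sum_k\varphi(T_k)^2$ satisfies $\mathbb ES=pR/2$ and $\mathbb ES^2\le(\mathbb ES)^2+pe^R$. Hölder's inequality gives $\mathbb E\sqrt S\ge(\mathbb ES)^{3/2}(\mathbb ES^2)^{-1/2}$. By Jensen's inequality, the expectation on the right of (8) is at most $(p\,\mathbb E\varphi'(T_1)^2)^{1/2}$. Thus
$$\Lambda_p\ge2\Big(1+\frac{4\pi^2}{R^2}\Big)^{-1/2}\Big(1+\frac{4e^R}{pR^2}\Big)^{-1/2}.$$
The choice $R=\ln p-\ln\ln p$ yields $\Lambda_p\ge2-(4\pi^2+o(1))/\ln^2p$.

**Step 3: homogeneous splittings.** For $u\ne0$, put $\nu_k=u_k^2/\|u\|_2^2$. For $w\in\mathbb R^p$, write
$$\langle w\rangle=\sum_k\nu_kw_k,\qquad\operatorname{Var}(w)=\langle w^2\rangle-\langle w\rangle^2,$$
where products of vectors are taken entrywise.

Consider maps $\Phi(u)=\|u\|_2\,\theta(\nu)$ with $\Phi(0)=0$, where $\theta$ is continuous on the probability simplex and $C^1$ on $(0,\infty)^p$. Such a map is a splitting if, on the simplex, $\sum_k\theta_k=1$ and $\theta_k=0$ whenever $\nu_k=0$.

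Fix $\sigma\in\{\pm1\}^p$, and put $F=\sigma^T\Phi$ and $\psi=\sigma^T\theta$. Off the coordinate hyperplanes,
$$\frac{\partial F}{\partial u_k}=\frac{u_k}{\|u\|_2}\Big(\psi+2\big(\partial_k\psi-\langle\nabla\psi\rangle\big)\Big),$$
where derivatives of $\psi$ are taken in $\nu$. Consequently
$$\|\nabla F\|_2^2=\psi^2+4\operatorname{Var}(\nabla\psi).\tag{9}$$

If (9) is at most $\Lambda^2$ for all $\sigma$ and all such $u$, then $\Phi$ is $\Lambda$-Lipschitz. Indeed, a segment with endpoints off the hyperplanes meets them finitely often. Integrating along it and using continuity shows that each $F$ is $\Lambda$-Lipschitz on $\mathbb R^p$. Maximizing over $\sigma$ gives the $\ell_1$ norm.

Write $D=\langle\sigma\rangle$. The choice $\theta=\nu$ is the homogeneous Mazur map $\Phi_k(u)=u_k^2/\|u\|_2$. For this map, (9) equals $D^2+4(1-D^2)\le4$, which already gives $\Lambda_p\le2$.

**Step 4: a corrected Mazur map.** Fix $0<\omega<\pi$ and $\delta>0$ with $\omega(1+\delta)<\pi$. Choose a bounded $C^1$ function $\gamma:\mathbb R\to\mathbb R$ with bounded derivative such that
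$$\gamma(t)=-2\omega\tan\Big(\omega\Big(t+\frac{1+\delta}2\Big)\Big)\qquad\text{for }-1-\delta\le t\le0 .$$
On this interval it solves the Riccati equation
$$2\gamma'+\gamma^2=-4\omega^2.\tag{10}$$
Put $\tau=1/\ln p$ and
$$g_k=\tau\gamma(\tau\ln\nu_k),\qquad\dot g_k=\tau^2\gamma'(\tau\ln\nu_k),\qquad G=\langle g\rangle,\qquad\alpha=1-2G,$$
with $g_k=0$ if $\nu_k=0$. Define
$$\theta_k=\nu_k\big(1+\alpha(g_k-G)\big).$$
Since $\gamma$ is bounded, $\theta$ meets the requirements of Step 3. Below, the constants in $O(\cdot)$ depend only on $\omega,\delta,\gamma$, and not on $p,\nu,\sigma$.

Put
$$s_k=\sigma_k-D,\qquad\xi_k=g_k-G+\dot g_k,\qquad Q=\langle\sigma g\rangle-DG .$$
Then $\psi=D+\alpha Q$. Differentiating in $\nu_k$ gives
$$\partial_kD=\sigma_k,\qquad\partial_kG=\xi_k+G,\qquad\partial_kQ=s_k\xi_k-DG .$$
Up to a term independent of $k$, which does not affect the variance, we therefore have
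$$\partial_k\psi=s_k+w_k,\qquad w_k:=(\alpha s_k-2Q)\,\xi_k .$$

The quantities $G$, $Q$ and $\xi_k$ are $O(\tau)$, so $w_k=s_k\xi_k+O(\tau^2)$. Moreover,
$$\langle s\rangle=0,\qquad s_k^2=1-D^2-2Ds_k,\qquad\langle\xi\rangle=\langle\dot g\rangle=O(\tau^2),\qquad\langle s\xi\rangle=Q+O(\tau^2).$$
Writing $\approx$ for equality up to $O(|D|\tau^2+\tau^3)$, we obtain
$$\begin{aligned}
\psi^2&\approx(D+Q)^2,\\
\langle sw\rangle&=\alpha(1-D^2)\langle\xi\rangle-2(\alpha D+Q)\langle s\xi\rangle\approx\langle\dot g\rangle-2DQ-2Q^2,\\
\operatorname{Var}(w)&\approx\langle s^2\xi^2\rangle-Q^2\approx\langle g^2\rangle-G^2-Q^2 .
\end{aligned}$$
Since $\operatorname{Var}(s+w)=1-D^2+2\langle sw\rangle+\operatorname{Var}(w)$, formula (9) becomes
$$\|\nabla F\|_2^2=4+4\langle2\dot g+g^2\rangle-4G^2-(3D^2+14DQ+19Q^2)+O(|D|\tau^2+\tau^3).$$

The factor $\alpha$ was included to make this quadratic form positive definite. Indeed,
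$$3D^2+14DQ+19Q^2\ge\tfrac8{19}D^2,$$
so the form absorbs the error $O(|D|\tau^2)$ at a cost of $O(\tau^4)$.

By (10), $2\dot g_k+g_k^2=-4\omega^2\tau^2$ whenever $\nu_k\ge p^{-1-\delta}$. The other coordinates have total $\nu$-mass at most $p^{-\delta}=O(\tau)$, and on them $2\dot g_k+g_k^2=O(\tau^2)$. Hence
$$\|\nabla F\|_2^2\le4-16\omega^2\tau^2+O(\tau^3).$$
By Step 3, $\Lambda_p\le2-4\omega^2\tau^2+O(\tau^3)$. Thus $\liminf_p(2-\Lambda_p)\ln^2p\ge4\omega^2$ for every $\omega<\pi$, which matches Step 2. ∎

Theorems 6 and 7 show that $L=2$ is the least flow constant that guarantees recovery for all graphs, sampling patterns and dimensions. We do not have a closed form for $\Lambda_p$ when $p\ge3$.

The number $2$ is the exponent of the norm in the TV. Replace $\|\cdot\|_2$ by $\|\cdot\|_q$ in the TV and in Definition 5, and call the resulting constant $\Lambda_{p,q}$. The proofs of Lemma 2 and Theorem 6 use only the norm axioms and $\|e_k\|=1$. So $\Lambda_{p,q}$ is the exact threshold for this variant of nLasso.

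**Theorem 8.** *For $1<q<\infty$, we have $\Lambda_{p,q}\le q$ for all $p$, and $\Lambda_{p,q}\to q$ as $p\to\infty$.*

*Proof.* Take $\Phi_k(u)=|u_k|^q/\|u\|_q^{q-1}$ and $\nu_k=|u_k|^q/\|u\|_q^q$, and let $q'=q/(q-1)$. With $F=\sigma^T\Phi$ and $D=\langle\sigma\rangle$ as before,
$$|\partial F/\partial u_k|=q\,\nu_k^{1/q'}\,(1-\sigma_kD/q').$$
It follows that
$$\big(\|\nabla F\|_{q'}/q\big)^{q'}=\big\langle(1-\sigma D/q')^{q'}\big\rangle\le\langle e^{-\sigma D}\rangle=\cosh D-D\sinh D\le1 .$$
The last inequality holds because $\cosh D-D\sinh D$ has derivative $-D\cosh D$. As in Step 3, this gives $\Lambda_{p,q}\le q$.

The proof of (8) applies unchanged to $\|\cdot\|_q$. Use it with $\varphi(t)=e^{t/q}\sin(\pi t/R)$ on $[0,R]$ and $\varphi(t)=0$ for $t>R$. The law of large numbers for bounded variables and Minkowski's inequality give
$$\liminf_{p\to\infty}\Lambda_{p,q}\ge\left(\frac{\mathbb E|\varphi(T_1)|^q}{\mathbb E|\varphi'(T_1)|^q}\right)^{1/q}\ge\frac1{1/q+\pi/R}.$$
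Letting $R\to\infty$ completes the proof. ∎
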